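# Cross-Validated Kernel Prediction With Many Balanced Binary Covariates: A Coin Toss, a Cube Law, and the Sharp Threshold Between Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

The predictions of the least squares cross-validated Aitchison–Aitken estimator of a conditional probability are analyzed as the number $p$ of covariates grows. The covariates are independent, balanced and binary, and the response is binary and noisy. Each covariate has mean square effect $O(1/p)$, the main effects do not vanish in total, and the sample size satisfies $p^4\le n\le\exp(p^{1/7})$. No functional form is imposed. A sharp threshold occurs at
$$\log n=\frac{(\log p)^3}{32(\log\log p)^2}.$$
Below it, and hence at every polynomial sample size in this range, the prediction is asymptotically independent of the outcome, whatever cut-off is used. Above it, with one smoothing parameter per covariate, the fit is a linear index whose coefficients are proportional to the *cubes* of the true average marginal effects. The fitted average marginal effects obey this cube law on both sides of the threshold. In a Probit model of this kind without intercept, the cross-validated rule thus errs half the time at these polynomial sample sizes, although the same estimator with more smoothing attains the Bayes error as soon as $n/p\to\infty$.

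## 1 Introduction

Estimates of conditional probabilities are mostly put to two uses: predicting a choice, and measuring how the choice responds to the covariates. Racine & Li (2000) proposed doing both with a product kernel of the Aitchison & Aitken (1976) type, tuned by least squares cross-validation. In their simulations with one or two covariates it predicted almost as well as a well-specified parametric model. They asked how far the curse of dimensionality would erode this performance.

Rates of convergence do not answer that question. A badly biased probability estimate can still fall on the correct side of the cut-off, so good prediction may be possible when good estimation is not. One must find where cross-validation puts the smoothing parameters and what the fit looks like there.

This paper does so for a growing number $p$ of independent, balanced binary covariates, the design of a randomized choice experiment with many two-level attributes. We assume that the response is noisy, that every covariate has a small effect, that the main effects matter in total, and that $p^4\le n\le\exp(p^{1/7})$. With one smoothing parameter per covariate, we obtain three results.

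1. Cross-validation weights each covariate by the square of its average marginal effect. The fitted average marginal effects are therefore proportional to the cubes of the true ones.
2. If $\log n$ lies below $(\log p)^3/\{32(\log\log p)^2\}$ by any fixed factor, the predictions are asymptotically independent of the outcome.
3. If $\log n$ lies above this value by any fixed factor, the predictions follow the linear index with cubed coefficients.

The same conclusions hold for the infeasible minimizer of integrated squared error, so their cause is the criterion itself. The fit has a systematic component of size $\eta=\sqrt{(\log n)/p}$. Squared error rewards this component in proportion to $\eta$, but charges for noise in proportion to its square. The criterion therefore accepts a variance far larger than $\eta^2$. Much of that variance arises at rare covariate values with an unusually close neighbor in the sample. The threshold marks the point at which the noise at a *typical* covariate value falls below $\eta$.

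Among related work, Hall, Racine & Li (2004) developed the theory of this selector for fixed $p$, and Conn & Li (2019) proved a squared error oracle inequality for $K$-fold cross-validated kernel regression. Hall & Kang (2005) found that, in fixed multivariate problems, bandwidths of the order suited to density estimation generally suit classification too. Friedman (1997) and Ghosh & Chaudhuri (2004) showed by calculation and simulation that classification can call for much more smoothing. These last two papers are the closest in spirit to this one, and the benefit of oversmoothing is their observation. Bickel & Levina (2004) and Fan & Fan (2008) proved that certain linear rules degenerate to guessing when $p$ is large relative to $n$, whereas here $n$ may exceed every power of $p$. Biroli & Mézard (2024) and Zavatone-Veth & Pehlevan (2024) treated kernel estimators at exponential sample sizes as sums of random exponentials (see Ben Arous, Bogachev & Molchanov (2005)), a viewpoint we borrow. To our knowledge, the limiting predictions at the cross-validated parameters have not previously been determined in growing dimension.

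Section 2 locates the smoothing parameters, Section 3 treats marginal effects, and Section 4 proves the threshold. Section 5 applies the results to the Probit model, and Section 6 concludes. A uniform approximation is proved in Appendix A.

## 2 Estimating a Conditional Probability With Many Binary Covariates

### 2.1 Background and Notation

Let $X\in\{-1,1\}^p$ and $Y\in\{-1,1\}$, with conditional probability $g(y|x)=\{1+y\,m(x)\}/2$. Put $\mu=EY$ and $m_0=m-\mu$. Let $\nabla_tg(x)$ be the change in $g(1|x)$ when $x_t$ moves from $-1$ to $1$. The average marginal effect of covariate $t$ is $b_t=E\nabla_tg(X)$.

The binary Aitchison–Aitken kernel gives weight $1-\lambda_t$ to a match and $\lambda_t$ to a mismatch. Write $\rho_t=1-2\lambda_t$ for the covariates and $\kappa=1-2\lambda_y$ for the response. With $xx'$ denoting the coordinatewise product, the estimator is
$$\hat g(y|x)=\frac{1+y\kappa\hat m(x)}2,\qquad \hat m(x)=\frac{\sum_jY_jK(xX_j)}{\sum_jK(xX_j)},\qquad K(\varepsilon)=\prod_{t=1}^p(1+\rho_t\varepsilon_t).\tag{1}$$
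We allow $\kappa\in[0,1]$. Under *separate smoothing* every $\rho\in[0,1)^p$ is admissible. Under *common smoothing* the $\rho_t$ must also be equal. The value $\rho_t=1$, at which (1) may be undefined, is excluded.

Let $E_X$ average over a new observation with the sample held fixed, and let $\hat m_{-i}$ omit observation $i$. Define
$$CV=\frac1n\sum_i\{Y_i-\kappa\hat m_{-i}(X_i)\}^2,\qquad \hat R=E_X\{Y-\kappa\hat m(X)\}^2,\qquad R=E\hat R.\tag{2}$$
Up to a factor of two and additive constants, these are the criterion of Racine & Li (2000) in its leave-one-out form, their integrated squared error, and its mean. A *least squares choice* is any measurable admissible $(\hat\rho,\hat\kappa)$ that brings one of the three criteria within $p^{-2/3}$ of its infimum.

**Assumption (A1)** The observations are i.i.d. as $(X,Y)$, and $X$ is uniform on $\{-1,1\}^p$.

**Assumption (A2)** For a constant $A$, (i) $\max_tE[\nabla_tg(X)^2]\le A/p$, (ii) $\sum_tb_t^2\ge1/A$, and (iii) $E\,\mathrm{Var}(Y|X)\ge1/A$.

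**Assumption (A3)** $p\to\infty$ and $p^4\le n\le\exp(p^{1/7})$.

These are in force unless stated otherwise. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $A$. Inequalities are asserted for large $p$. Put
$$L=\log n,\qquad \ell=\log p,\qquad \eta=\sqrt{L/p},\qquad r=\sqrt{2L+\ell}-\sqrt\ell .$$
Then $r^2+2r\sqrt\ell=2L$, $\;4\ell\le L\le r^2\le2L$, and $\eta\le p^{-3/7}$.

Define a unit vector $e$ by $e_t=b_t^2/(\sum_sb_s^4)^{1/2}$ under separate smoothing, and by $e_t=p^{-1/2}$ under common smoothing. Let $B=\sum_te_tb_t^2$ and $b_t^*=re_tb_t$. Since $b_t^2\le A/p$ and $1/A\le\|b\|^2\le1$, we have, for every admissible $\rho$,
$$\max_te_t\le Cp^{-1/2},\qquad B\asymp p^{-1/2},\qquad \|b^*\|\asymp\eta,\qquad \sum_tb_t^2\rho_t=B\,e\cdot\rho.\tag{3}$$

The inequalities of Efron–Stein, McDiarmid, Hoeffding, Chernoff and Pinsker are used in their standard forms (Boucheron, Lugosi & Massart (2013)).

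### 2.2 Signal and Noise in the Product Kernel

Let $\varepsilon$ be uniform on the cube, and abbreviate $K(\varepsilon)$ to $K$. Then $EK=1$ and $EK^2\le\exp\|\rho\|^2$. Expand $m=\sum_Sa_S\chi_S$, where $\chi_S(x)=\prod_{t\in S}x_t$ (O'Donnell (2014)). Then $b_t=a_{\{t\}}$, and (A2)(i) says that $\sum_{S\ni t}a_S^2\le A/p$. For a function $\psi$ on the cube, let
$$(m_0*\psi)(x)=E[m_0(x\varepsilon)\psi(\varepsilon)]=\sum_{S\ne\emptyset}a_S\,E[\psi\chi_S]\,\chi_S(x).$$
Note that $E[K\chi_S]=\rho^S:=\prod_{t\in S}\rho_t$. We write $\|\cdot\|_2$ for the $L^2$ norm on the cube.

**Lemma 2.1** *If $\psi$ is complex valued and $E|\psi|^2\le n^5$, then $\|m_0*\psi\|_2\le C\eta E|\psi|+4/n$.*

**Proof:** By splitting $\psi$ into four parts, it suffices to treat $\psi\ge0$ with remainder $1/n$. If $E\psi<1/n$, use $\|m_0*\psi\|_2\le E\psi$. Otherwise the density $\nu=\psi/E\psi$ has relative entropy at most $\log E\nu^2\le7L$.

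We now use Shearer's argument (Chung, Graham, Frankl & Shearer (1986)). Let $d_t\ge0$ be $\log2$ minus the conditional entropy, under $\nu$, of coordinate $t$ given its predecessors. Then $\sum_td_t\le7L$. Since conditioning reduces entropy, the marginal of $\nu$ on $S$ has relative entropy at most $\sum_{t\in S}d_t$. Pinsker's inequality gives $(E\nu\chi_S)^2\le2\sum_{t\in S}d_t$ for $S\neq\emptyset$. Hence $\|m_0*\nu\|_2^2\le14AL/p$. ∎

For any $x$, the vectors $\varepsilon_j=xX_j$ are i.i.d. uniform. Write $K_j=K(\varepsilon_j)$ and $\omega_j=K_j/\sum_iK_i$, and define
$$Q=E\sum_j\omega_j^2,\qquad F=E\frac{K^2}{K+n},\qquad H(\delta)=nE\Big(\frac K{K+n\delta}\Big)^2 .$$
All three depend on $\rho$, and $H(1)\le F$. We shall see that $H(1)$ governs the variance and that $H(\eta)$ governs prediction.

For $0\le u\le1$, let $\Lambda(u)=\log EK^{1+u}$. Let $P_u$ be the product law on the cube with density $K^{1+u}\exp\{-\Lambda(u)\}$, and let $E_u$ be its expectation.

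**Lemma 2.2** *For every $\rho\in[0,1)^p$:*

*(i) $Q\ge H(1)$;*

*(ii) if $F\le1/2$, then $\|\rho\|^2\le4L$;*

*(iii) $\min(F,1/2)\le4LQ$;*

*(iv) if $F\le p^{-1/4}$, then $Q\le9H(1)+1/p$.*

**Proof:** For (i), condition on $K_1$ in $Q=nE\omega_1^2$ and apply Jensen's inequality to $\sum_{j>1}K_j$, whose mean is $n-1$. Part (ii) follows from
$$1-F=E\frac{nK}{K+n}\le\frac{\sqrt n}2E\sqrt K\le\frac{\sqrt n}2\exp(-\|\rho\|^2/8).$$

For (iii), let $f=K/(K+n)$, so that $E_0f=F$ and $E_0f(1-f)=H(1)$. Fix all coordinates but the $t$th, and let $f_\pm$ be the two values of $f$. Direct calculation shows that the conditional variance of $f$ under $P_0$ is
$$\frac{1-\rho_t^2}4(f_+-f_-)^2=\rho_t^2\,f_+(1-f_+)\,f_-(1-f_-)\le\frac{\rho_t^2}4\min_\pm f_\pm(1-f_\pm).$$
The Efron–Stein inequality now gives
$$F(1-F)=\mathrm{Var}_0f+H(1)\le(1+\|\rho\|^2/4)H(1).$$
Together with (i) and (ii), this proves (iii) when $F\le1/2$.

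If $F>1/2$, put $\theta_t=\operatorname{artanh}\rho_t$ and consider the parameters $\tanh(s\theta_t)$ for $0\le s\le1$. Their kernel is proportional to $K^s$. The ratio $\sum_jK_j^{2s}/(\sum_jK_j^s)^2$ is nondecreasing in $s$, because $\log\sum_jK_j^s$ is convex. By continuity $F=1/2$ at some $s<1$, and the bound at that $s$ proves (iii).

For (iv), let $\delta=p^{-1/8}$. Then $E[K1\{K>n\delta\}]\le2F/\delta\to0$. Chernoff's inequality for the variables $K_j1\{K_j\le n\delta\}$ gives $P(\sum_jK_j<n/2)\le\exp(-c/\delta)\le1/p$. Outside this event, $\omega_j\le\min(1,2K_j/n)\le3K_j/(K_j+n)$. ∎

**Lemma 2.3** *Let $G=E[m_0(X)\hat m(X)]$ and $V=E\{\hat m(X)-\mu\}^2$. For every admissible $(\rho,\kappa)$,*
$$R=1-\mu^2+(1-\kappa)^2\mu^2-2\kappa G+\kappa^2V,\qquad |G|\le C\eta,\qquad V\ge Q/A.\tag{4}$$
*If $F\le p^{-1/4}$, then also*
$$G=B\,e\cdot\rho+O(p^{-2/3}),\qquad V\le36H(1)+O(p^{-2/3}),\qquad \|E\hat m(\cdot)-\mu-m_0*K\|_2=O(p^{-2/3}).\tag{5}$$

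**Proof:** We have $E\hat m(x)=\mu+(m_0*\nu)(x)$, where $\nu(\varepsilon)=nE[\omega_1|\varepsilon_1=\varepsilon]$ is a density bounded by $n$. Thus $E\hat m(X)=\mu$, which gives the identity in (4). Lemma 2.1 gives $\|m_0*\nu\|_2\le C\eta$, which bounds $G$.

Given all the covariates, $\hat m(X)$ has variance $\sum_j\omega_j^2\{1-m(X_j)^2\}$. Each $X_j=X\varepsilon_j$ is uniform given $\varepsilon_1,\dots,\varepsilon_n$. Hence $V\ge Q/A$.

Now suppose $F\le p^{-1/4}$. Jensen's inequality gives $\nu\ge K-K^2/(K+n)$, so $E|\nu-K|\le2F$. Also $EK^2\le n^4$ by Lemma 2.2(ii). Since $\eta p^{-1/4}\le p^{-2/3}$, Lemma 2.1 yields the last statement in (5). It follows that $G=\sum_{S\ne\emptyset}a_S^2\rho^S+O(p^{-2/3})$. For $|S|\ge2$ we have $\rho^S\le\sum_{t\in S}\rho_t^2$, so these terms total $O(\eta^2)$. With (3), this gives the first statement.

Finally, deleting observation $j$ changes $\hat m(x)$ by at most $2\omega_j$. The Efron–Stein inequality therefore gives $V\le4Q+\|m_0*\nu\|_2^2$, and Lemma 2.2(iv) applies. ∎

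### 2.3 The Cross-Validated Smoothing Parameters

The next lemma, proved in Appendix A, reduces selection to a deterministic problem. Let $d(\rho)=E_X[X\hat m(X)]\in\mathbb R^p$.

**Lemma 2.4** *With probability tending to one, simultaneously for all $\rho\in[0,1)^p$ and $\kappa\in[0,1]$,*
$$|CV-R|+|\hat R-R|+\|d(\rho)-Ed(\rho)\|\le Cp^{-2/3}.$$

Hence, for a suitable constant $C_0$, a least squares choice lies with probability tending to one in the nonrandom set
$$\mathcal M=\{\text{admissible }(\rho,\kappa):R(\rho,\kappa)\le\inf R+C_0p^{-2/3}\}.$$
Statements about $\mathcal M$ are proved along arbitrary sequences of its elements, and so hold uniformly on it.

**Theorem 2.1** *Under (A1)–(A3), every least squares choice satisfies $\hat\kappa\to_p1$ and $\|\hat\rho-re\|=o_p(r)$.*

**Proof:** *Step 1: change of measure.* Under $P_u$, the variable $W=\log K$ is a sum of independent terms, with mean $\Lambda'(u)$ and variance $\Lambda''(u)$. With $\theta_t=\operatorname{artanh}\rho_t$, term $t$ has variance $\theta_t^2/\cosh^2((1+u)\theta_t)$. Its third absolute central moment is at most $2\theta_t$ times this variance. Both are at most $C\rho_t^2$. Its mean under $P_0$ lies in $[\rho_t^2/2,\rho_t^2]$ and is asymptotic to $\rho_t^2/2$ as $\rho_t\to0$.

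Call a coordinate *small* if $\rho_t\le p^{-1/4}$. Let $s_1$ be the sum of $\rho_t^2$ over small coordinates, and $s_2$ the sum over the rest. Uniformly in $u\in[0,1]$,
$$\frac{s_1+s_2}2\le\Lambda'(0)\le\frac{1+o(1)}2s_1+s_2,\qquad (1-o(1))s_1\le\Lambda''(u)\le(1+o(1))s_1+Cs_2.\tag{6}$$

Let $J(w)=\max_{0\le u\le1}\{uw-\Lambda(u)\}$ and $k(z)=\exp(z)/(1+\exp z)^2$. Since $K/(K+n)\le(K/n)^u$,
$$F\le\exp\{-J(L)\}.\tag{7}$$
For $w=L+\log\delta$ and any $u\in[0,1]$,
$$\delta H(\delta)=E_0k(W-w)=\exp\{\Lambda(u)-uw\}\,E_u\big[\exp\{-u(W-w)\}\,k(W-w)\big].\tag{8}$$

Suppose that $s_1\ge cL$ and $\|\rho\|^2\le CL$. The Berry–Esseen theorem bounds the Kolmogorov distance of $W$ from the matching normal law by a constant times the sum of third absolute central moments divided by $\Lambda''(u)^{3/2}$. This is $O(L^{-1/2})$. Thus, for a large constant $C_1$,
$$\sup_zP_u(|W-z|\le1)\le\frac C{\sqrt L},\qquad P_u(|W-\Lambda'(u)|\le C_1)\ge\frac c{\sqrt L},\tag{9}$$
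and each side of the mean has $P_u$-probability at least $1/3$.

*Step 2: a trial value.* Fix $\delta\in(0,1)$ and take $\rho=(1-\delta)re$, $\kappa=1$. All coordinates are small. For $u=\sqrt\ell/r\le1/2$ we have $uL-u(1+u)r^2/2=\ell/2$, while (6) gives $\Lambda(u)\le u(1+u)r^2/2$. Hence $H(1)\le F\le p^{-1/2}=o(\eta)$.

By (4) and (5), the risk at this value is $1-\mu^2-2(1-\delta)Br+o(\eta)$. Since $Br\asymp\eta$ and $\delta$ is arbitrary, every element of $\mathcal M$ satisfies
$$2\kappa G-\kappa^2V\ge(2-o(1))Br.\tag{10}$$

*Step 3: a lower bound on $s_1$.* Let $(\rho,\kappa)\in\mathcal M$. Since $|G|\le C\eta$, (10) forces $\kappa\ge c$ and $V\le C\eta$. Thus $Q\le C\eta$, and Lemma 2.2 gives $F\le CL\eta\le p^{-1/4}$ and $\|\rho\|^2\le4L$. By (5) and (10),
$$\kappa\,e\cdot\rho\ge(1-o(1))r.\tag{11}$$
The coordinates that are not small contribute at most $Cp^{-1/2}p^{1/4}s_2=o(1)$ to $e\cdot\rho$. The Cauchy–Schwarz inequality then gives $s_1\ge(1-o(1))r^2$. In particular, (9) applies.

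*Step 4: an upper bound on $s_1+s_2$.* We have $\Lambda'(0)<L$, since otherwise $F\ge P_0(W\ge L)/2\ge1/6$. The maximizer $u$ in $J(L)$ is therefore positive. Either $\Lambda'(u)=L$, or $u=1$ and $\Lambda'(1)<L$.

In both cases (8) gives $H(1)\ge c\exp\{-J(L)\}/\sqrt L$. In the first case use (9). In the second use $\exp(-z)k(z)\ge1/4$ for $z\le0$. As $H(1)\le Q\le C\eta$,
$$J(L)\ge\ell/2-\log L-C\ge\ell/3.\tag{12}$$
By (6), $\Lambda(u)\ge u(s_1+s_2)/2+(1-o(1))u^2s_1/2$. Hence
$$L-\frac{s_1+s_2}2\ge\frac{J(L)}u+(1-o(1))\frac{us_1}2\ge(1-o(1))\sqrt{2J(L)s_1}\ge r\sqrt\ell-o(L).$$
Since $2L=r^2+2r\sqrt\ell$, this says that $\|\rho\|^2\le r^2+o(L)$. Combining it with Step 3, we obtain on $\mathcal M$
$$s_1\sim r^2,\qquad s_2=o(L),\qquad e\cdot\rho\sim r,\qquad\kappa\to1.\tag{13}$$
Therefore $\|\rho-re\|^2=\|\rho\|^2-2r\,e\cdot\rho+r^2=o(r^2)$. ∎

## 3 Kernel Estimation of Average Marginal Effects

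Let $\hat b_t=E_X\nabla_t\hat g(X)$ be the fitted marginal effect, averaged over the covariate distribution.

**Theorem 3.1** *Under (A1)–(A3), every least squares choice satisfies $\|\hat b-b^*\|=o_p(\|b^*\|)$. Under separate smoothing,*
$$b_t^*=\Big(\sqrt{2\log n+\log p}-\sqrt{\log p}\Big)\frac{b_t^3}{(\sum_sb_s^4)^{1/2}}.$$

**Proof:** We have $\hat b=\hat\kappa\,d(\hat\rho)$. By Lemma 2.4, the last part of (5), and Bessel's inequality, $d(\hat\rho)$ is within $O_p(p^{-2/3})$ of the vector $(\hat\rho_tb_t)_t$. That vector is within $\sqrt{A/p}\,\|\hat\rho-re\|=o_p(\eta)$ of $b^*$. Finally, $\hat\kappa\to_p1$ and $\|b^*\|\asymp\eta$. ∎

If one substantial group of covariates has twice the effect of another, the fit therefore reports a ratio of eight.

## 4 Predicting Binary Choice

### 4.1 The Noise at a Typical Point

Let $L^*=\ell^3/\{32(\log\ell)^2\}$. We say that $n$ is *below the threshold* if $\limsup L/L^*<1$, and *above the threshold* if $\liminf L/L^*>1$.

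**Lemma 4.1** *Uniformly on $\mathcal M$, we have $H(1)\asymp(p\ell)^{-1/2}$ and $E[K1\{K>n\eta\}]\to0$. Moreover, $H(\eta)\to\infty$ below the threshold and $H(\eta)\to0$ above it.*

**Proof:** Theorem 2.1 is too coarse to determine $H$, so we perturb $\rho$ and use its near optimality a second time.

*Step 1: the perturbation.* For $|h|\le1$, multiply the small coordinates of $\rho$ by $1+h/r$, and mark the resulting quantities with a subscript $h$. The new vector is admissible, because under common smoothing all coordinates are small. Estimates (6) and (9) continue to hold with the same partition of the coordinates. By (13), uniformly in $h$ and $u$,
$$\Lambda_h'(0)\sim r^2/2,\qquad\Lambda_h''(u)\sim r^2.\tag{14}$$
As $r^2\ge L$, we have $\Lambda_h'(2/3)>L$.

For $\Lambda_h'(0)<w\le L$, the maximizer $u_h(w)$ in $J_h(w)$ therefore lies in $(0,2/3)$ and solves $\Lambda_h'(u)=w$. For such $u$ we have $\exp(-uz)k(z)\le\exp(-|z|/3)$. So (8), (9) and (14) give, for $w=L+\log\delta$ in this range,
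$$\delta H_h(\delta)\asymp\frac{\exp\{-J_h(w)\}}{\sqrt L},\qquad J_h(w)=\int_0^{u_h(w)}v\Lambda_h''(v)\,dv\sim\frac{u_h(w)^2r^2}2.\tag{15}$$

For a small coordinate, uniformly in $u\in(0,1]$,
$$\frac{\partial\Lambda(u)}{\partial\rho_t}=(1+u)\frac{(1+\rho_t)^u-(1-\rho_t)^u}{(1+\rho_t)^{1+u}+(1-\rho_t)^{1+u}}\sim u(1+u)\rho_t.$$
Thus $\partial\Lambda_h(u)/\partial h\asymp ur$. The envelope theorem and (15) give $-dJ_h(L)/dh\asymp\sqrt{J_h(L)}$ as long as $J_h(L)>0$.

Put $z=\sqrt{J(L)}$, so that $\sqrt{\ell/3}\le z\le\sqrt L$. It follows that $\sqrt{J_h(L)}=z+O(1)$ for $|h|\le1$, and that
$$\frac{J(L)-J_h(L)}h\asymp z\qquad(0<|h|\le1).\tag{16}$$
In particular $F_h\le p^{-1/4}$ by (7), so (5) applies to the perturbed vector.

*Step 2: the variance.* Compare the two risks at the same $\kappa$. By the definition of $\mathcal M$, (4), (5) and (13),
$$V_h-V\ge(2+o(1))Bh-O(p^{-2/3}).\tag{17}$$
The remainder is negligible relative to $B/z\ge cp^{-4/7}$.

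Take $h=1/z$. Then $H_h(1)\le CH(1)$ by (15) and (16), so (5) and (17) give $H(1)\ge cB/z$.

Next take $h=-M/z$, with the constant $M$ so large that $36H_h(1)\le H(1)/(2A)$. Since $V\ge H(1)/A$, (5) and (17) give $H(1)\le CB/z$.

Thus $\exp\{-J(L)\}/\sqrt L\asymp H(1)\asymp\{pJ(L)\}^{-1/2}$. Together with $\ell/3\le J(L)\le L$, this yields
$$J(L)=\ell/2+O(\log L),\qquad J(L)\asymp\ell,\qquad H(1)\asymp(p\ell)^{-1/2}.\tag{18}$$

*Step 3: from scale $1$ to scale $\eta$.* Set $h=0$ and let $y=\log(1/\eta)=(\ell-\log L)/2$. By (12), (14) and (15),
$$L-\Lambda'(0)\sim r\sqrt{2J(L)}\ge2\sqrt{2/3}\;\ell.$$
So $y\le\{L-\Lambda'(0)\}/2$, and Chebyshev's inequality gives
$$E[K1\{K>n\eta\}]=P_0(W>L-y)=O(1/\ell).$$

On $[L-y,L]$ we have $J'(w)=u_0(w)\sim\{w-\Lambda'(0)\}/r^2$. Consequently
$$\Delta:=J(L)-J(L-y)\asymp\ell^{3/2}/\sqrt L.$$
If $\ell^2\le L\le\ell^3$, then $y\sim\ell/2$, $r\sim\sqrt{2L}$, and $u_0(w)\sim\sqrt\ell/r$ throughout the interval. In that case
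$$\Delta\sim\frac{\ell^{3/2}}{\sqrt{8L}}=2\sqrt{L^*/L}\;\log\ell.$$
By (15) and (18),
$$\log H(\eta)=\Delta-\tfrac12\log(L\ell)+O(1).\tag{19}$$

If $L<\ell^2$, then $\Delta\ge c\sqrt\ell$ and (19) tends to $+\infty$. If $L>\ell^3$, then $\Delta=O(1)$ and (19) tends to $-\infty$. In between, $\frac12\log(L\ell)$ is at most $2\log\ell$, and it is at least $(2-o(1))\log\ell$ when $L\ge L^*$. The two limits follow. ∎

### 4.2 The Threshold

Since $\hat g(1|x)$ is an increasing affine function of $\hat m(x)$ when $\hat\kappa>0$, we state the main result for $\hat m$. Here $(X,Y)$ is a new observation.

**Theorem 4.1** *Assume (A1)–(A3), and let $\hat m$ use any least squares choice, under separate or common smoothing.*

*(i) Below the threshold,*
$$\sup_{\tau\in\mathbb R}\big|P(\hat m(X)>\tau\mid Y=1,\text{sample})-P(\hat m(X)>\tau\mid Y=-1,\text{sample})\big|\to_p0.$$

*(ii) Above the threshold, $\hat m(X)=\mu+b^*\cdot X+o_p(\|b^*\|)$.*

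**Proof:** We may take $|\tau|\le1$. Define
$$N_\tau(x)=\frac1n\sum_j(Y_j-\tau)K(xX_j),\qquad D(x)=\frac1n\sum_jK(xX_j),$$
so that $\hat m-\tau=N_\tau/D$.

We first deal with the dependence of $\hat\rho$ on the data. Replacing one observation changes $N_\tau$ and $D$ by at most $4/n$ in $L^1$ of the cube. Also $E|K_\rho-K_{\rho'}|\le\|\rho-\rho'\|_1$, so $N_\tau$ and $D$ are Lipschitz in $(\rho,\tau)$, from the $\ell^1$ norm to $L^1$.

Let $T$ be any functional of $(N_\tau,D,\rho)$ that is $(C/\eta)$-Lipschitz in these norms. Apply McDiarmid's inequality on a grid of mesh $p^{-2}$, which has $\exp\{O(p\ell)\}$ points. This gives
$$\sup_{\rho,\tau}|T-ET|=O_p\big(\eta^{-1}\{\sqrt{p\ell/n}+1/p\}\big)=o_p(1).\tag{20}$$
It therefore suffices to compute expectations at nonrandom points of $\mathcal M$.

*Part (i).* Let $H_*=\inf_{\mathcal M}H(\eta)\to\infty$ and $\delta=\eta H_*^{1/4}$. Then $\eta/\delta\to0$ and $H(\delta)\ge(\eta/\delta)^2H(\eta)\to\infty$.

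Let $N^0_\tau=\sum_j\xi_j$ with $\xi_j=(Y_j^0-\tau)K_j/n$, where the $Y_j^0$ are i.i.d. signs of mean $\mu$, independent of the $K_j$. The law of $N_\tau^0$ does not depend on $x$. The concentration inequality of Esseen (1968) for i.i.d. summands states that
$$\sup_zP(|N^0_\tau-z|\le\delta)\le C\big[nE\min\{1,(\xi_1-\xi_2)^2/\delta^2\}\big]^{-1/2}.$$
Given $K_1$ and $\xi_2$, one of the two values of $\xi_1$ lies at distance at least $K_1/n$ from $\xi_2$. Each value has probability at least $1/(4A)$ by (A2)(iii). Hence
$$P(|N_\tau^0|\le\delta)\le CH(\delta)^{-1/2}\to0.\tag{21}$$

We next compare $N_\tau(x)$ with $N_\tau^0$. Let $\phi_x(u)$ and $\phi_0(u)$ be the characteristic functions of one summand of $N_\tau(x)/\delta$ and of $N_\tau^0/\delta$. Then $n\delta\{\phi_x(u)-\phi_0(u)\}/u=(m_0*\psi_u)(x)$, where
$$\psi_u=\frac{n\delta}{2u}\Big[\exp\frac{iu(1-\tau)K}{n\delta}-\exp\frac{-iu(1+\tau)K}{n\delta}\Big].$$
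Since $|\psi_u|\le K$, Lemma 2.1 gives $\|m_0*\psi_u\|_2\le C\eta$.

Let $\varphi$ be a smooth function whose derivative has compact support. Write $\varphi'(v)=\int a(u)\exp(iuv)\,du$, with $a$ integrable. Using $|\phi_x^n-\phi_0^n|\le n|\phi_x-\phi_0|$, we obtain
$$\big\|E\varphi(N_\tau(\cdot)/\delta)-E\varphi(N_\tau^0/\delta)\big\|_2\le\frac1\delta\int|a(u)|\,\|m_0*\psi_u\|_2\,du\to0.\tag{22}$$

Choose two such functions with $0\le\varphi_-(v)\le1\{v>0\}\le\varphi_+(v)\le1$, both equal to the indicator outside $[-1,1]$. Apply (20) to $T=E_X[g(y|X)\varphi_\pm(N_\tau(X)/\delta)]$. With (21) and (22), this gives, for $y=\pm1$,
$$P(Y=y,\ \hat m(X)>\tau\mid\text{sample})=P(Y=y)\,P(N_\tau^0>0)+o_p(1),$$
uniformly over $\mathcal M$ and $\tau$. Dividing by $P(Y=y)\ge1/(4A)$ proves (i).

*Part (ii).* Now $H(\eta)\to0$. The probability that some $K_j$ exceeds $n\eta$ is at most $4H(\eta)$, so we may replace $K$ by $\bar K=K1\{K\le n\eta\}$. After this replacement, $N_\mu(x)$ and $D(x)$ have variances at most $4E\bar K^2/n\le16\eta^2H(\eta)=o(\eta^2)$.

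Their means are $(m_0*\bar K)(x)$ and $E\bar K$. Lemmas 4.1 and 2.1 give $E\bar K\to1$ and $\|m_0*(K-\bar K)\|_2=o(\eta)$. Furthermore, by (13),
$$\Big\|m_0*K-\sum_t\rho_tb_t\chi_{\{t\}}\Big\|_2^2=\sum_{|S|\ge2}a_S^2(\rho^S)^2\le\frac Ap\sum_t\rho_t^4\le\frac Ap\big(p^{-1/2}s_1+s_2\big)=o(\eta^2).$$
Thus the functional
$$T=E_X\min\Big\{1,\ \eta^{-1}\Big|N_\mu(X)-\sum_t\rho_tb_tX_t\Big|+|D(X)-1|\Big\}$$
has $ET\to0$ uniformly on $\mathcal M$. By (20), $T\to_p0$ at $\hat\rho$. Hence $\hat m(X)-\mu=\sum_t\hat\rho_tb_tX_t+o_p(\eta)$. Theorem 2.1 lets us replace $\hat\rho_tb_t$ by $b_t^*$. ∎

### 4.3 Prediction With More Smoothing

For comparison, we record a binary version of the large-bandwidth behavior discussed by Ghosh & Chaudhuri (2004).

**Proposition 4.1** *Assume (A1), $p\to\infty$ and $n/p\to\infty$. If $\rho_t=p^{-1/2}$ for all $t$, then $\sqrt p\,\{\hat m(X)-\mu\}=b\cdot X+o_p(1)$.*

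**Proof:** Here $EK^2\le3$, so $N_\mu(x)$ and $D(x)$ have variances $O(1/n)$. The mean of $D(x)$ is one. The mean of $N_\mu(x)$ is $\sum_{S\neq\emptyset}a_Sp^{-|S|/2}\chi_S(x)$, which is within $1/p$ of $p^{-1/2}\,b\cdot x$ in $L^2$. ∎

## 5 Application to the Probit Model

Let $Y=\operatorname{sign}(\beta\cdot X+\xi)$, where $\xi$ is standard normal and independent of $X$. Suppose that $\|\beta\|\to\alpha\in(0,\infty)$ and $\max_t|\beta_t|=O(p^{-1/2})$. The kernel rule predicts $Y=1$ when $\hat g(1|X)>1/2$. Define
$$\mathcal E(\gamma)=\frac1\pi\arccos\frac{\gamma\alpha}{\sqrt{1+\alpha^2}},\qquad \gamma_p=\frac{\sum_t\beta_t^4}{(\sum_t\beta_t^2\sum_t\beta_t^6)^{1/2}}.$$

**Corollary 5.1** *Assume this model and (A1). The Bayes error tends to $\mathcal E(1)$. Under (A3), a least squares choice has the following misclassification probability given the sample, up to $o_p(1)$.*

| | Below the threshold | Above the threshold |
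|---|---|---|
| Separate smoothing | $1/2$ | $\mathcal E(\gamma_p)$ |
| Common smoothing | $1/2$ | $\mathcal E(1)$ |

*The choice $\rho_t=p^{-1/2}$, $\kappa=1$ has misclassification probability $\mathcal E(1)+o_p(1)$ whenever $p\to\infty$ and $n/p\to\infty$.*

**Proof:** Symmetry gives $\mu=0$. With $\Phi$ the standard normal distribution function, Taylor's theorem gives $\nabla_tg(x)=2\beta_t\Phi'(\beta\cdot x)+O(\beta_t^2)$. By the central limit theorem, $a=2E\Phi'(\beta\cdot X)$ and $E\,\mathrm{Var}(Y|X)$ have positive limits. So (A2) holds, and $b_t=a\beta_t\{1+O(p^{-1/2})\}$.

If $\max_t|v_t|/\|v\|\to0$, then $v\cdot X/\|v\|$ and $\beta\cdot X+\xi$ are asymptotically jointly normal. Their signs differ with probability $\mathcal E(\gamma)+o(1)$, where $\gamma$ is the cosine of the angle between $v$ and $\beta$. Taking $v=\beta$ gives the Bayes error. The remaining claims follow from Theorem 4.1 with $v=b^*$ and from Proposition 4.1 with $v=b$. ∎

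By the Cauchy–Schwarz inequality, $\gamma_p=1$ exactly when all nonzero coefficients have the same magnitude. As an example, let $\alpha=3$ and let one tenth of the coefficients be three times as large as the rest. The limiting Bayes error is $10.2\%$. Under separate smoothing, the limiting error of the cross-validated rule is $50\%$ below the threshold and $23.4\%$ above it.

## 6 Conclusion

Under (A1)–(A3), least squares tuning of the categorical kernel estimator produces uninformative predictions until $\log n$ reaches $(\log p)^3/\{32(\log\log p)^2\}$. With separate smoothing parameters, it also replaces the average marginal effects by multiples of their cubes. In the Probit example, the same estimator with fixed, heavier smoothing predicts optimally once $n/p\to\infty$. The loss in prediction is therefore due to the tuning criterion.

The results are asymptotic, and (19) indicates that the limits are approached slowly. The proofs use the symmetry of the balanced binary design throughout. They do not cover unbalanced, dependent or continuous covariates, likelihood cross-validation, or sample sizes outside (A3).

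## A Uniform Approximation of the Criteria

We prove Lemma 2.4. First fix $(\rho,\kappa)$, and let $t=C_2p^2$ for a large constant $C_2$.

*Step 1: averages over a new observation.* Since $K>0$, we can choose $a>0$ with $nE\min(1,K/a)=8L$. Put
$$Z(x)=\sum_jK(xX_j),\qquad\tilde m(x)=\frac{\sum_jY_jK(xX_j)}{\max\{Z(x),a\}},\qquad\zeta(x)=\min\{1,(2-Z(x)/a)_+\}.$$
Then $|\hat m-\tilde m|\le\zeta$. Chernoff's inequality for $\sum_j\min(1,K_j/a)$ gives $E\zeta(x)\le P(Z(x)<2a)\le1/n$.

Adding or deleting an observation at $x'$ changes $\tilde m(x)$ and $\zeta(x)$ by at most $2\min\{1,K(xx')/a\}$. The average of this bound over $x$ is $16L/n$, whatever $x'$ may be.

Let $\varphi(x,u)$ be 1-Lipschitz in $u\in[-1,1]$. Apply McDiarmid's inequality to $E_X\varphi(X,\tilde m(X))$ and to $E_X\zeta(X)$. With probability at least $1-4\exp(-t)$,
$$|E_X\varphi(X,\hat m(X))-E\varphi(X,\hat m(X))|\le CL\sqrt{t/n}\le C\ell/p.\tag{23}$$
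Taking $\varphi(x,u)=E[(Y-\kappa u)^2|X=x]/4$ bounds $|\hat R-R|$.

Next take $\varphi(x,u)=u\,[v\cdot x]/\ell$, where $[\,\cdot\,]$ truncates at $\pm\ell$ and $v$ runs over a $1/2$-net of the unit sphere with at most $5^p$ points. By Hoeffding's inequality, the truncation error is at most $2\exp(-\ell^2/4)$. Thus (23) gives $\|d(\rho)-Ed(\rho)\|\le C\ell^2/p$, except with probability $4\cdot5^p\exp(-t)$.

*Step 2: the leave-one-out criterion.* We compare with deletion of a block, in the manner of Devroye & Wagner (1979). Let $q=\lceil np^{-2/3}\rceil$. For a set $I$ of $q$ observations, let $\hat m_{-I}$ omit $I$, and put
$$U_I=\frac1q\sum_{i\in I}\{Y_i-\kappa\hat m_{-I}(X_i)\}^2-E_X\{Y-\kappa\hat m_{-I}(X)\}^2.$$
Let $U$ be the average of $U_I$ over all such $I$.

Deleting observations of total normalized weight $\omega$ changes a fitted value by at most $2\omega$, and its loss by at most $8\omega$. Averaged over $I$, the deleted weight is $q/n$ at a new point. At $X_i$, starting from $\hat m_{-i}$ and averaging over $I\ni i$, it is $(q-1)/(n-1)$. Hence $|CV-\hat R-U|\le16q/n$.

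Hoeffding's lemma, applied conditionally on the observations outside $I$, gives $E\exp(sU_I)\le\exp(2s^2/q)$ for all real $s$. By Jensen's inequality the same bound holds for $U$. Therefore, with probability at least $1-2\exp(-t)$,
$$|CV-\hat R|\le16q/n+\sqrt{8t/q}\le Cp^{-2/3}.$$

*Step 3: all smoothing parameters.* With $\theta=(\operatorname{artanh}\rho_1,\dots,\operatorname{artanh}\rho_p)$, we have $\log\{K(\varepsilon)/K(\varepsilon')\}=\theta\cdot(\varepsilon-\varepsilon')$. Consider the hyperplanes $\theta\cdot v=j/p$, for nonzero $v\in\{-2,0,2\}^p$ and integers $|j|\le3pL$. Their number is $M\le7pL\,3^p$. They determine at most $(2M+1)^p=\exp\{O(p^2)\}$ sign patterns in $\mathbb R^p$.

Take two parameter vectors with the same pattern, and any collection of at most $n$ points. Both kernels attain their maximum at the same points. The ratios of a kernel value to that maximum either agree within a factor $\exp(1/p)$ or are both below $n^{-2}$. The two vectors of normalized weights therefore differ by $O(1/p)$ in the $\ell^1$ norm. Consequently $CV$, $\hat R$ and $R$ differ by $O(1/p)$. By Bessel's inequality, so do $d$ and $Ed$.

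Choose one $\rho$ for each pattern, and let $\kappa$ run over a grid of mesh $1/p$. For $C_2$ large enough, the failure probabilities in Steps 1 and 2 sum to $o(1)$ over this finite set, and the lemma follows. ∎
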